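\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\di}{\mathsf{d}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\OptPlans}{\mathsf{OptPlans}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of existence and uniqueness of optimal transport maps under metric conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Magnabosco and Schultz gave two metric conditions for the Monge problem to have a unique solution: a twist condition for general costs, and a quantitative non-branching condition for the cost $\di^2$. We treat both with one short lemma on density points, which follows an idea of Champion, De Pascale and Juutinen. The first theorem is an immediate consequence, and it holds without properness of the space. The second needs one further elementary estimate. We prove it with the hypotheses in the form that the original argument uses, and compare these with the printed ones.
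\end{abstract}

\section{Introduction}

Let $(\X,\di)$ be a complete and separable metric space, as are all spaces in this note. Given $\mu,\nu\in\Prob(\X)$ and a lower semicontinuous cost $c\colon\X\times\X\to[0,\infty]$, the problems of Monge and Kantorovich are
\begin{gather}
\inf\Big\{\int c(x,T(x))\de\mu(x)\ :\ T\colon\X\to\X\text{ Borel},\ T_\#\mu=\nu\Big\},\tag{M}\label{M}\\
\inf\Big\{\int c\de\pi\ :\ \pi\in\Prob(\X\times\X)\text{ has marginals }\mu\text{ and }\nu\Big\}.\tag{K}\label{K}
\end{gather}
We write $\OptPlans(\mu,\nu)$ for the set of minimisers of \eqref{K} with finite cost. A competitor $T$ in \eqref{M} induces the competitor $(\id,T)_\#\mu$ in \eqref{K}, at the same cost. Hence, if there is exactly one optimal plan and it is induced by a map, then that map is the only solution of \eqref{M} up to $\mu$-null sets.

For absolutely continuous $\mu$ and the quadratic cost, this conclusion is due to Brenier \cite{Bre} in $\R^n$ and to McCann \cite{McC} on Riemannian manifolds. For other sufficiently regular costs the usual hypothesis is the twist condition, namely injectivity of $y\mapsto\nabla_xc(x,y)$; see \cite{FF,CD14}. In nonsmooth spaces, results are known under curvature bounds \cite{Ber,Gig,RS}, and under non-branching hypotheses combined with conditions on a reference measure \cite{AR,CH,Kel}.

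Li, Magnabosco and Schultz \cite{LMS} introduced a version of the twist condition for metric measure spaces (Definition \ref{def:LMTC}). In Section \ref{sec:one} we prove their first main theorem in the following stronger form, in which the space need not be proper.

\begin{theorem}\label{thm:one}
Let $\m$ be a locally doubling measure on $(\X,\di)$, and suppose that the lower semicontinuous cost $c\colon\X\times\X\to[0,\infty]$ satisfies the local metric twist condition. If $\mu,\nu\in\Prob(\X)$, $\mu\ll\m$ and $\OptPlans(\mu,\nu)\neq\emptyset$, then there is exactly one optimal plan, and it is induced by a map.
\end{theorem}

Measures are always Borel and locally finite. \emph{Locally doubling} means that every point has a neighbourhood $U$ and a constant $C$ with $\m(B_{2s}(x))\le C\m(B_s(x))$ whenever $B_{2s}(x)\subset U$.

Their second main theorem concerns the cost $\di^2$. It assumes that $\mu$ charges all geodesic cones (Definition \ref{def:DS}) and that the space satisfies a quantitative non-branching condition (Definition \ref{def:NB}). In Section \ref{sec:two} we prove it in the following form.

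\begin{theorem}\label{thm:two}
Let $(\X,\di)$ be a geodesic space satisfying the non-branching condition \eqref{U}, and let $c=\di^2$. If $\mu,\nu\in\Prob(\X)$, $\mu$ is densely scattered and $\OptPlans(\mu,\nu)\ne\emptyset$, then there is exactly one optimal plan, and it is induced by a map.
\end{theorem}

The comparison with \cite[Theorem 1.2]{LMS} needs care. The proof given there tacitly uses that the space is geodesic and that thin cones omit their vertex. The statement is false without either convention (Remark \ref{rem:conventions}). That proof also applies the non-branching inequality along one geodesic, uniformly in a moving target, which is more than the printed definition provides. Condition \eqref{U} is this uniform inequality (Remark \ref{rem:uniform}).

In two complements, which are not needed for the theorems above, we show that the printed definition implies \eqref{U} when geodesics do not branch (Proposition \ref{prop:nonbranching}), and that it suffices by itself when $\mu$ is absolutely continuous with respect to a locally doubling measure (Proposition \ref{prop:doubling}). We do not know whether it suffices for every densely scattered measure on a space with branching geodesics. That case is covered neither here nor by the argument of \cite{LMS}.

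The proofs in \cite{LMS} restrict a plan to a compact set, disintegrate it, find two targets in the support of an auxiliary measure, and extract a convergent sequence of density points. The hypothesis is then used in a neighbourhood of the limit, with two separate computations in the case of $\di^2$. We avoid these constructions by discarding one null set \emph{before} choosing any targets, so that the hypothesis is needed only at the triple of points under consideration. This device is not new. It is the method of regular points of a plan, developed in $\R^n$ by Champion, De Pascale and Juutinen \cite{CDJ} and by Champion and De Pascale \cite{CD11}; see \cite{CD14,Jyl,GM} for related proofs that monotone plans or sets are graphs. The idea of testing monotonicity in a geodesic cone is taken from \cite{LMS}.

We rely on two classical results. The first is the two-point case of cyclical monotonicity \cite[Theorem 6.1.4]{AGS}, where the set can be taken $\sigma$-compact by inner regularity.

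\begin{prop}\label{prop:monotone}
If $c\colon\X\times\X\to[0,\infty]$ is lower semicontinuous, each $\pi\in\OptPlans(\mu,\nu)$ gives full mass to a $\sigma$-compact set $\Gamma$ such that
\begin{equation}\label{eq:monotone}
c(x,y)+c(x',z')\le c(x',y)+c(x,z')\qquad\text{for all }(x,y),(x',z')\in\Gamma.
\end{equation}
\end{prop}

The second is the Lebesgue density theorem \cite[Section 3.4]{HKST}. Call $\m$ \emph{asymptotically doubling} if $\limsup_{s\to0}\m(B_{2s}(x))/\m(B_s(x))<\infty$ for $\m$-almost every $x$. This includes locally doubling measures and measures that are doubling on their support.

\begin{prop}\label{prop:density}
If $\m$ is asymptotically doubling and $A\subset\X$ is Borel, then $\m$-almost every $x\in A$ is a density point of $A$, that is, $\m(B_s(x)\setminus A)/\m(B_s(x))\to0$ as $s\to0$.
\end{prop}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

We first recall the hypothesis on the cost. On sets that are not known to be measurable, $\m$ denotes outer measure.

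\begin{definition}[{\cite[Definition 2.1]{LMS}}]\label{def:LMTC}
Let $F_{s|r}(x\mid y,z)$ be the set of $x'\in B_s(x)$ such that
\[
c(x',y')+c(x,z')<c(x,y')+c(x',z')\qquad\text{for all }y'\in B_r(y),\ z'\in B_r(z).
\]
The \emph{local metric twist condition} holds if, whenever $x,y,z\in\X$ and $y\ne z$, one can find $r_1,r_2>0$ with
\[
\liminf_{s\to0}\frac{\m(F_{s|r_2}(\bar x\mid y,z))}{\m(B_s(\bar x))}>0\qquad\text{for all }\bar x\in B_{r_1}(x).
\]
\end{definition}

Only the case $\bar x=x$, $y'=y$ will matter. Accordingly, we put
\[
G_r(x\mid y,z):=\big\{x'\in\X:\ c(x',y)+c(x,z')<c(x,y)+c(x',z')\ \text{ for all }z'\in B_r(z)\big\},
\]
and call a triple $(x,y,z)$ with $x\in\supp\m$ \emph{twisted} if, for some $r>0$,
\[
\limsup_{s\to0}\frac{\m(G_r(x\mid y,z)\cap B_s(x))}{\m(B_s(x))}>0 .
\]

\begin{lemma}\label{lem:main}
Let $\m$ be asymptotically doubling, $c$ lower semicontinuous, $\mu\ll\m$ and $\OptPlans(\mu,\nu)\neq\emptyset$. Suppose that, for $\mu$-almost every $x$ and for all $y\ne z$, at least one of the triples $(x,y,z)$ and $(x,z,y)$ is twisted. Then there is exactly one optimal plan, and it is induced by a Borel map.
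\end{lemma}

\begin{proof}
Take $\pi_1,\pi_2\in\OptPlans(\mu,\nu)$ and let $\Gamma$ be given by Proposition \ref{prop:monotone} for the optimal plan $\frac12(\pi_1+\pi_2)$. For open $W\subset\X$, the set
\[
A_W:=\{x\in\X:\ (x,z)\in\Gamma\text{ for some }z\in W\}
\]
is the projection of a $\sigma$-compact set, hence Borel. Fix a countable base $\mathcal B$ of the topology of $\X$. By Proposition \ref{prop:density}, there is a Borel set $D\subset A_\X$ with $\mu(D)=1$ such that every $x\in D$ satisfies the hypothesis of the lemma and is a density point of each $A_W$, $W\in\mathcal B$, that contains it.

Let $x\in D$ and $(x,y),(x,z)\in\Gamma$. Given $r>0$, choose $W\in\mathcal B$ with $z\in W\subset B_r(z)$. Then $x$ is a density point of $A_W$, and $A_W$ is disjoint from $G_r(x\mid y,z)$ by \eqref{eq:monotone}. So $(x,y,z)$ is not twisted. By symmetry neither is $(x,z,y)$, and therefore $y=z$.

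Thus $\Gamma\cap(D\times\X)$ is the graph of a map $T\colon D\to\X$, which is Borel because $T^{-1}(W)=D\cap A_W$. Extend $T$ by a constant outside $D$. Both $\pi_1$ and $\pi_2$ are concentrated on its graph and have first marginal $\mu$, so $\pi_1=(\id,T)_\#\mu=\pi_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Since $F_{s|r}(x\mid y,z)\subset G_r(x\mid y,z)\cap B_s(x)$, every triple with $x\in\supp\m$ and $y\neq z$ is twisted. Apply Lemma \ref{lem:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

From now on $c=\di^2$. Geodesics are length minimising, have constant speed and are defined on $[0,1]$.

\begin{definition}[{cf.\ \cite[Definitions 3.1 and 3.2]{LMS}}]\label{def:DS}
The \emph{cone} of size $k>0$ along a geodesic $\gamma$ is
\[
C_{\gamma,k}:=\bigcup_{0<t\le1}\overline B_{kt}(\gamma(t)).
\]
A measure $\mu\in\Prob(\X)$ is \emph{densely scattered} if it is doubling on its support and $\mu$-almost every $x$ satisfies
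\[
\liminf_{s\to0}\frac{\mu(C_{\gamma,k}\cap B_s(x))}{\mu(B_s(x))}>0\qquad\text{for all $k>0$ and all geodesics $\gamma$ with $\gamma(0)=x$.}
\]
\end{definition}

\begin{definition}\label{def:NB}
Consider the triples $x,y,z\in\X$ with $y\ne z$ and $\di(x,y)=\di(x,z)$. Following \cite[Definition 3.5]{LMS}, the space is \emph{locally-uniformly non-branching} if each such triple admits $r,\rho>0$ for which the following holds: given $(x',y',z')\in B_r(x)\times B_r(y)\times B_r(z)$, some geodesic $\gamma$ from $x'$ to $y'$ satisfies
\begin{equation}\label{eq:printed}
\liminf_{t\downarrow0}\frac{\di(\gamma(t),z')-\di(x',z')}{t}\ge-(1-\rho)\,\di(x',y').
\end{equation}
We may always take $\rho\le1$. The space satisfies \emph{condition} \eqref{U} if each such triple admits $r\in(0,1)$, $\lambda\in[0,1)$ and a geodesic $\gamma$ from $x$ to $y$ with
\begin{equation}\tag{U}\label{U}
\di(\gamma(t),z')\ge\di(x,z')-\lambda t\,\di(x,y)\qquad\text{for all }t\in[0,r],\ z'\in B_r(z).
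\end{equation}
\end{definition}

\begin{remark}\label{rem:conventions}
The space has to be geodesic. Indeed, on $\X=\{0,1\}$ both conditions of Definition \ref{def:NB} are vacuous and $\delta_0$ is densely scattered, but no map sends $\delta_0$ to $\frac12(\delta_0+\delta_1)$. Also, the ball $\{\gamma(0)\}$ corresponding to $t=0$ has to be left out of the cone, since otherwise $\delta_0$ would be densely scattered in $\R$. For measures without atoms this omission changes nothing.
\end{remark}

\begin{remark}\label{rem:uniform}
Condition \eqref{U} asks for \eqref{eq:printed} only at $x'=x$, $y'=y$, but with the geodesic and the range of $t$ independent of $z'$. This independence is used in Case 1 of the proof of \cite[Theorem 3.8]{LMS}. There $\gamma$ is fixed first, then a point close to $\gamma(t)$ is selected, and the inequality is applied at that time $t$ to a target of the selected point.
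\end{remark}

The following estimate handles equal and unequal distances together.

\begin{lemma}\label{lem:ball}
Let $x,y,z\in\X$ and $\lambda\in[0,1]$ satisfy $\lambda\,\di(x,z)<\ell:=\di(x,y)$. Every sufficiently small $\varepsilon>0$ has the following property. If $\gamma$ is a geodesic from $x$ to $y$, $t\in(0,\varepsilon]$ and
\begin{equation}\label{eq:slow}
\di(\gamma(t),z')\ge\di(x,z')-\lambda\ell t\qquad\text{for all }z'\in B_\varepsilon(z),
\end{equation}
then $\overline B_{\varepsilon t}(\gamma(t))\subset G_\varepsilon(x\mid y,z)$.
\end{lemma}

\begin{proof}
Let $\varepsilon<\min\{1,\ell\}$, $x'\in\overline B_{\varepsilon t}(\gamma(t))$ and $z'\in B_\varepsilon(z)$. The triangle inequality gives $\di(x',y)\le\ell-(\ell-\varepsilon)t$ and $\di(x,z')-\di(x',z')\le(\lambda\ell+\varepsilon)t$. Using $a^2-b^2\le2a(a-b)$ in the second line, we get
\begin{align*}
\di^2(x,y)-\di^2(x',y)&\ge(2-\varepsilon)\,\ell\,(\ell-\varepsilon)\,t,\\
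\di^2(x,z')-\di^2(x',z')&\le2\,(\di(x,z)+\varepsilon)(\lambda\ell+\varepsilon)\,t.
\end{align*}
As $\varepsilon\to0$, the two coefficients of $t$ tend to $2\ell^2$ and $2\lambda\ell\,\di(x,z)$. For small $\varepsilon$ the first is therefore strictly larger, which gives $x'\in G_\varepsilon(x\mid y,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We check the hypothesis of Lemma \ref{lem:main} with $\m=\mu$. Let $x$ satisfy the cone condition of Definition \ref{def:DS}, and label two given distinct points $y,z$ so that $\di(x,z)\le\di(x,y)=:\ell$. If equality holds, take $\gamma$ and $\lambda$ from \eqref{U}. Otherwise take any geodesic $\gamma$ from $x$ to $y$ and $\lambda=1$, so that \eqref{eq:slow} is the triangle inequality.

In both cases Lemma \ref{lem:ball} provides $\varepsilon\in(0,\ell)$ such that the balls $\overline B_{\varepsilon t}(\gamma(t))$ with $0<t\le\varepsilon$ lie in $G_\varepsilon(x\mid y,z)$. Those with $t>\varepsilon$ are at distance at least $(\ell-\varepsilon)\varepsilon$ from $x$. Hence $C_{\gamma,\varepsilon}\cap B_s(x)\subset G_\varepsilon(x\mid y,z)$ for small $s$, and $(x,y,z)$ is twisted.
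\end{proof}

Both theorems are now proved. We end with the two complements on the printed condition \eqref{eq:printed}. As usual, \emph{non-branching} means that two geodesics which agree on a nontrivial initial interval are equal.

\begin{prop}\label{prop:nonbranching}
A locally-uniformly non-branching geodesic space satisfies \eqref{U} if it is non-branching. The same is true if \eqref{eq:printed} holds for every geodesic from $x'$ to $y'$, in particular if geodesics are unique.
\end{prop}

\begin{proof}
Take $x,y,z,r,\rho$ as in \eqref{eq:printed}, put $\ell=\di(x,y)$ and fix a geodesic $\gamma$ from $x$ to $y$. Let $z'\in B_r(z)$ and $0<t<\min\{1,r/\ell\}$. In a non-branching space, the reparametrised arc $\gamma|_{[t,1]}$ is the only geodesic from $\gamma(t)$ to $y$. So under either assumption \eqref{eq:printed} applies to this arc. Thus the Lipschitz function $f(t)=\di(\gamma(t),z')$ satisfies $f'(t)\ge-(1-\rho)\ell$ at almost every such $t$. Integration gives \eqref{U} with $\lambda=1-\rho$ and a smaller $r$.
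\end{proof}

The last statement is \cite[Corollary 3.10]{LMS} for geodesic spaces. Here the geodesic in \eqref{eq:printed} may depend on $z'$, and a counting argument replaces the missing uniformity.

\begin{prop}\label{prop:doubling}
Let $\m$ be a locally doubling measure on a locally-uniformly non-branching geodesic space. If $\mu\ll\m$ and $\OptPlans(\mu,\nu)\ne\emptyset$, then there is exactly one optimal plan, and it is induced by a map.
\end{prop}

\begin{proof}
Let $x\in\supp\m$, $y\neq z$ and $\di(x,z)\le\di(x,y)=:\ell$. By Lemma \ref{lem:main} it suffices to show that $(x,y,z)$ is twisted. Suppose that it is not. Write $p\preceq q$ if $\di(p,y)=\di(p,q)+\di(q,y)$. This is a partial order, and distances add along its chains. Put
\[
\Sigma_s(p):=\{q\succeq p:\ \di(p,q)=s\},\qquad h_w(q):=\di(x,q)+\di(q,w)-\di(x,w).
\]
Each $h_w$ is nonnegative and $2$-Lipschitz, and $h_w(p)\le h_w(q)$ when $x\preceq p\preceq q$.

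\emph{Step 1.} Every $q\succeq x$ equals $\gamma(t)$ for some geodesic $\gamma$ from $x$ to $y$, and then \eqref{eq:slow} says that $h_w(q)\ge(1-\lambda)\di(x,q)$ for all $w\in B_\varepsilon(z)$. Fix $\lambda$ and $\varepsilon$ as in Lemma \ref{lem:ball}. By doubling, for small $t$ the ball $B_{\varepsilon t}(q)$ carries a fixed proportion of the measure of $B_{(\ell+\varepsilon)t}(x)$. Since the triple is not twisted, \eqref{eq:slow} must fail for all $q\succeq x$, $q\ne x$, close enough to $x$. If $\di(x,z)<\ell$, the choice $\lambda=1$ contradicts $h_w\geq0$. So $\di(x,z)=\ell$, and we can take $r,\rho$ from \eqref{eq:printed}. Letting $\lambda\uparrow1$, with $\varepsilon<r$, we obtain
\begin{equation}\label{eq:small}
\inf_{w\in B_r(z)}h_w(q)=o(\di(x,q))\qquad\text{as }q\to x,\ q\succeq x.
\end{equation}

By doubling there are also $R\in(0,\min\{r,\ell\})$ and $C,\alpha\ge1$ such that, for $0<a\le b$, each subset $E$ of $\overline B_R(x)$ of diameter at most $2b$ has an $a$-net of at most $C(b/a)^\alpha$ points. (An $a$-net is a subset of $E$ that comes within distance $a$ of every point of $E$.) In particular $\overline B_R(x)$ is compact.

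\emph{Step 2.} If $p\succeq x$, $\di(x,p)+s\le R$ and $w\in B_r(z)$, then $h_w\ge\rho s/2$ at some point of $\Sigma_s(p)$. Indeed, the set
\[
K:=\{q\succeq p:\ \di(p,q)\le s,\ h_w(q)\ge\rho\,\di(p,q)/2\}
\]
is compact and contains $p$. Let $q\in K$ be farthest from $p$. Applying \eqref{eq:printed} to $(q,y,w)$ gives points $q'\succeq q$, $q'\ne q$, arbitrarily close to $q$ and with $h_w(q')\ge h_w(q)+\rho\,\di(q,q')/2$. If $\di(p,q)<s$, some of them would lie in $K$, against the choice of $q$.

\emph{Step 3.} We conclude with the standard greedy estimate for set covering. Put $N:=C(12/\rho)^\alpha$ and fix an integer $n\geq 1$ with $(1-1/N)^nNn^\alpha<1$. Let $0<s\le R/n$ and $a:=\rho s/12$, and take an $a$-net of $\Sigma_{ns}(x)$ with at most $Nn^\alpha$ points. If $s$ is small, \eqref{eq:small} lets us choose for each net point some $w\in B_r(z)$ with $h_w\le a$ at that point. Let $Z$ be the set of chosen points $w$. Then
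\[
Z(q):=\{w\in Z:\ h_w(q)\le3a\}
\]
is nonempty for every $q\in\Sigma_{ns}(x)$.

Now let $p\in\Sigma_{js}(x)$ with $0\le j<n$, and take an $a$-net of $\Sigma_s(p)$ with at most $N$ points. By Step 2, each $w\in Z(p)$ satisfies $h_w\ge6a-2a>3a$ at one of them. Since $Z(q)\subset Z(p)$ for $q\succeq p$, some net point $q\in\Sigma_{(j+1)s}(x)$ has $|Z(q)|\le(1-1/N)|Z(p)|$. Starting from $x$, after $n$ such steps we reach $q\in\Sigma_{ns}(x)$ with $|Z(q)|\le(1-1/N)^nNn^\alpha<1$, a contradiction.
\end{proof}

\begin{thebibliography}{HKST15}\small

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[AR14]{AR} L.~Ambrosio and T.~Rajala, Slopes of Kantorovich potentials and existence of optimal transport maps in metric measure spaces, \emph{Ann. Mat. Pura Appl.} 193 (2014), 71--87.

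\bibitem[Ber08]{Ber} J.~Bertrand, Existence and uniqueness of optimal maps on Alexandrov spaces, \emph{Adv. Math.} 219 (2008), 838--851.

\bibitem[Bre91]{Bre} Y.~Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem[CD11]{CD11} T.~Champion and L.~De Pascale, The Monge problem in $\R^d$, \emph{Duke Math. J.} 157 (2011), 551--572.

\bibitem[CD14]{CD14} T.~Champion and L.~De Pascale, On the twist condition and $c$-monotone transport plans, \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1339--1353.

\bibitem[CDJ08]{CDJ} T.~Champion, L.~De Pascale and P.~Juutinen, The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps, \emph{SIAM J. Math. Anal.} 40 (2008), 1--20.

\bibitem[CH15]{CH} F.~Cavalletti and M.~Huesmann, Existence and uniqueness of optimal transport maps, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015), 1367--1377.

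\bibitem[FF10]{FF} A.~Fathi and A.~Figalli, Optimal transportation on non-compact manifolds, \emph{Israel J. Math.} 175 (2010), 1--59.

\bibitem[Gig12]{Gig} N.~Gigli, Optimal maps in non branching spaces with Ricci curvature bounded from below, \emph{Geom. Funct. Anal.} 22 (2012), 990--999.

\bibitem[GM22]{GM} C.~E.~Guti\'errez and A.~Montanari, Fine properties of monotone maps arising in optimal transport for non-quadratic costs, arXiv:2208.00193.

\bibitem[HKST15]{HKST} J.~Heinonen, P.~Koskela, N.~Shanmugalingam and J.~T.~Tyson, \emph{Sobolev spaces on metric measure spaces}, Cambridge University Press, 2015.

\bibitem[Jyl15]{Jyl} H.~Jylh\"a, The $L^\infty$ optimal transport: infinite cyclical monotonicity and the existence of optimal transport maps, \emph{Calc. Var. Partial Differential Equations} 52 (2015), 303--326.

\bibitem[Kel17]{Kel} M.~Kell, Transport maps, non-branching sets of geodesics and measure rigidity, \emph{Adv. Math.} 320 (2017), 520--573.

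\bibitem[LMS24]{LMS} S.~Li, M.~Magnabosco and T.~Schultz, Metric conditions that guarantee existence and uniqueness of Optimal Transport maps, arXiv:2410.22567.

\bibitem[McC01]{McC} R.~J.~McCann, Polar factorization of maps on Riemannian manifolds, \emph{Geom. Funct. Anal.} 11 (2001), 589--608.

\bibitem[RS18]{RS} T.~Rajala and T.~Schultz, Optimal transport maps on Alexandrov spaces revisited, arXiv:1803.10023.

\end{thebibliography}

\end{document}
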